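# The exact reach of specialization and conservative strategies for learning r.e. languages

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain and Sharma proved that every collection of r.e. languages identifiable in the limit from positive data can be identified by a dual-weak-monotonic strategy. They also proved that weak-monotonic strategies are no more powerful than conservative ones. Both theorems concern convergence to a single correct grammar.

This paper determines exactly how far these theorems extend through the hierarchies of anomalous, vacillatory and behaviourally correct identification. The first theorem extends to identification in the limit with any number of anomalies, and to behaviourally correct identification without anomalies. It fails for every other criterion with a finite anomaly bound. The second extends to all vacillatory criteria. For behaviourally correct identification it has a threshold: weak-monotonic and extensionally conservative strategies are equally powerful with at most one anomaly, and differ for every finite bound of two or more.

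## 1 Introduction

A learner in Gold's model [Gol67] reads a listing of the members of a language and conjectures a grammar after each item. It succeeds if its conjectures settle on a grammar for the language. A conjecture that is too large is never contradicted by such data. It is therefore important to know what a learner must be allowed to do while its conjecture still explains everything it has read.

Three answers have been studied. A *conservative* learner [Ang80] keeps its conjecture, a *weak-monotonic* learner [Jan91] may only enlarge it, and a *dual-weak-monotonic* learner [Kap92] may only shrink it. Jain and Sharma [JS98] established the following facts about identification in the limit of r.e. languages. Kinber and Stephan [KS95] obtained some of their results independently.

1. Dual-weak-monotonicity costs no learning power (Theorem 19 of [JS98]). On infinite languages, neither does conservativeness (Corollary 20).
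2. Every weak-monotonic learner can be replaced by a conservative one (Theorem 21).

More collections become learnable if the final grammar may have $a$ anomalies [CL82], if the learner may vacillate among $b$ final grammars [Cas99], or if it need only be *behaviourally correct*, that is, output correct grammars from some point on [CL82, OW82].

The closest later work is that of Doskoč and Kötzing [DK21, DK22]. They proved the analogue of the second fact for behaviourally correct identification without anomalies. In that analogue conservativeness is *extensional*: the conjectured language, rather than its grammar, must be kept. Kötzing and Palenta [KP16] gave further characterizations of conservative identification in the limit. Carlucci, Case, Jain and Stephan [CCJS08] showed that anomaly-free vacillation is useless to learners that never abandon a correct conjecture. Anomalies for indexed families are treated in [LGZ05], and dual monotonicity for behaviourally correct learning from informants in [Moh25].

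We settle both facts for every anomaly bound and every mode of convergence just listed. In particular, we prove the following.

- Every behaviourally correct learner can be made dual-weak-monotonic. So can every learner that converges to one grammar with at most $a$ anomalies, with no increase in $a$.
- Every weak-monotonic vacillatory learner can be made conservative, with no increase in $a$ or $b$.
- The theorem of Doskoč and Kötzing remains true with one anomaly, and is false for each finite bound $a\ge2$.

Section 2 fixes notation and the criteria of success, and Section 3 defines the strategies. Section 4 states the classification and proves it, first the separations and then the simulations.

## 2 Preliminaries

### 2.1 Notation

$N$ is the set of natural numbers, $\varphi$ is an acceptable programming system, and $W_i$ is the domain of $\varphi_i$. The finite part of $W_i$ enumerated in $t$ steps is $W_{i,t}$. We write $\langle\cdot,\cdot\rangle$ for a computable pairing bijection and $[0,i]$ for $\{0,\dots,i\}$.

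For $a\in N$, $A=^aB$ means that the symmetric difference of $A$ and $B$ has at most $a$ elements. $A=^*B$ means that it is finite. The letters $D,E,F,Q,X$ denote finite sets, unless the set is being enumerated by a construction.

### 2.2 Language Learning

SEQ is the set of finite sequences over $N\cup\{\#\}$. For $\sigma\in\mathrm{SEQ}$, $c(\sigma)$ is the set of numbers occurring in $\sigma$, $|\sigma|$ is its length, and $\sigma[n]$ is its prefix of length $n$. We write $\sigma\subseteq\tau$ for the prefix relation and $\sigma\tau$ for concatenation. Let $\mathrm{SEQ}(A)=\{\sigma\mid c(\sigma)\subseteq A\}$.

A *text* for $L$ is an infinite sequence over $N\cup\{\#\}$ in which exactly the members of $L$ occur. A *machine* is a total computable map from SEQ to $N$.

**Definition 1** [Gol67, CL82, OW82, Cas99] Let $a\in N\cup\{*\}$ and $b\in\{1,2,\dots\}\cup\{*\}$.

(a) $\mathbf M$ $\mathbf{TxtBc}^a$-*identifies* $L$ if, on every text $T$ for $L$, $W_{\mathbf M(T[n])}=^aL$ for almost all $n$.

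(b) $\mathbf M$ $\mathbf{TxtFex}^a_b$-*identifies* $L$ if, in addition, on every such text almost all outputs lie in a set of at most $b$ grammars (a finite set, if $b=*$).

(c) $\mathbf{TxtEx}^a$ is $\mathbf{TxtFex}^a_1$.

These are the *criteria* of this paper. Each name also denotes the family of collections that a single machine can identify in that sense. The criterion of [JS98] is $\mathbf{TxtEx}^0$.

We use the standard locking sequence lemma.

**Lemma 1** [BB75, Cas99] *Suppose $\mathbf M$ $\mathbf{TxtBc}^a$-identifies $L$. Every member of $\mathrm{SEQ}(L)$ has an extension $\sigma\in\mathrm{SEQ}(L)$ such that $W_{\mathbf M(\sigma\eta)}=^aL$ for all $\eta\in\mathrm{SEQ}(L)$. If $\mathbf M$ $\mathbf{TxtFex}^a_*$-identifies $L$, one can also make $\{\mathbf M(\sigma\eta)\mid\eta\in\mathrm{SEQ}(L)\}$ finite.*

PROOF. If the first claim fails, alternately append a sequence producing a wrong conjecture and the next item of a text for $L$. The machine fails on the resulting text. For the second claim, start from such a $\sigma$ and argue in the same way with grammars not output before. ∎

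We call such a $\sigma$ *locking*.

## 3 Generalization and Specialization Strategies

**Definition 2** [Ang80, Jan91, Kap92, JS98] A machine $\mathbf M$ follows one of the strategies below *on $L$* if the stated requirement holds whenever $\sigma\subseteq\tau\in\mathrm{SEQ}(L)$ and $c(\tau)\subseteq W_{\mathbf M(\sigma)}$.

| Strategy | Name | Requirement |
|---|---|---|
| weak-monotonic | **WMON** | $W_{\mathbf M(\sigma)}\subseteq W_{\mathbf M(\tau)}$ |
| dual-weak-monotonic | **DWMON** | $W_{\mathbf M(\sigma)}\supseteq W_{\mathbf M(\tau)}$ |
| extensionally conservative | **EXT-CONSV** | $W_{\mathbf M(\sigma)}=W_{\mathbf M(\tau)}$ |
| conservative | **CONSV** | $\mathbf M(\sigma)=\mathbf M(\tau)$ |

Extensional conservativeness is called semantic conservativeness in [DK21, DK22]. It follows from conservativeness and implies the other two requirements.

**Definition 3** Let $\mathbf S$ be a strategy and $\mathbf I$ a criterion. The *class version* $\mathbf{C\text{-}S}[\mathbf I]$ consists of the collections $\mathcal L$ that are $\mathbf I$-identified by a machine following $\mathbf S$ on each member of $\mathcal L$. The *global version* $\mathbf{G\text{-}S}[\mathbf I]$ requires the machine to follow $\mathbf S$ on $N$, and hence on all inputs.

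Our simulations produce global strategies, and our separations defeat class strategies. So the classification holds for both versions.

Machines in [JS98] may abstain before their first conjecture. This affects none of our results. In a simulation, replace abstention by a grammar for $\emptyset$. In a dual-weak-monotonic machine, replace it by a grammar for $N$. The proof of Theorem 8 applies unchanged.

**Lemma 2** *Let $a\in N$. Suppose $\mathbf M$ is weak-monotonic on $L$ and $\mathbf{TxtBc}^a$-identifies $L$. If $\rho\in\mathrm{SEQ}(L)$ and $L\subseteq W_{\mathbf M(\rho)}$, then $W_{\mathbf M(\rho)}=^aL$.*

PROOF. On a text for $L$ extending $\rho$, all later conjectures contain $W_{\mathbf M(\rho)}$. One of them has at most $a$ errors. ∎

## 4 Results

The main result is the following classification, summarized in Figure 1.

**Theorem 3** *Let $\mathbf I$ be any of the criteria $\mathbf{TxtFex}^a_b$ and $\mathbf{TxtBc}^a$.*

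*(a) Suppose that $\mathbf I=\mathbf{TxtEx}^a$, or $\mathbf I=\mathbf{TxtBc}^0$, or $a=*$. Then $\mathbf I=\mathbf{G\text{-}DWMON}[\mathbf I]$, and every collection of infinite languages in $\mathbf I$ belongs to $\mathbf{G\text{-}EXT\text{-}CONSV}[\mathbf I]$. For every other $\mathbf I$, some collection of infinite languages belongs to $\mathbf I-\mathbf{C\text{-}DWMON}[\mathbf I]$.*

*(b) $\mathbf{C\text{-}WMON}[\mathbf I]=\mathbf{G\text{-}EXT\text{-}CONSV}[\mathbf I]$ unless $\mathbf I=\mathbf{TxtBc}^a$ with $a$ finite and $a\ge2$. In those cases $\mathbf{G\text{-}WMON}[\mathbf I]\not\subseteq\mathbf{C\text{-}DWMON}[\mathbf I]$.*

*(c) $\mathbf{C\text{-}WMON}[\mathbf I]=\mathbf{G\text{-}CONSV}[\mathbf I]$ unless $\mathbf I=\mathbf{TxtBc}^a$ with $a$ finite. In those cases $\mathbf{G\text{-}EXT\text{-}CONSV}[\mathbf I]\not\subseteq\mathbf{C\text{-}CONSV}[\mathbf I]$.*

| Criterion | **DWMON** has full power | **WMON** = **EXT-CONSV** | **WMON** = **CONSV** |
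|---|---|---|---|
| $\mathbf{TxtEx}^0$ | yes [JS98] | yes [JS98] | yes [JS98] |
| $\mathbf{TxtEx}^a$, $a\ge1$ | yes | yes | yes |
| $\mathbf{TxtFex}^a_b$, $b\ne1$ | no | yes | yes |
| $\mathbf{TxtBc}^0$ | yes | yes [DK22] | no (folklore) |
| $\mathbf{TxtBc}^1$ | no | yes | no |
| $\mathbf{TxtBc}^a$, $a\ge2$ | no | no | no |
| anomaly bound $*$ | yes | yes | yes |

Fig. 1: The classification ($a$ is finite).

The last row is elementary. The same observation shows that each separation disappears when one more anomaly is allowed.

**Proposition 4** *Every collection identifiable under a criterion with anomaly bound $a$ is identifiable by a globally conservative machine under the same criterion with bound $a+1$, where $*+1=*$.*

PROOF. Output a fixed grammar for $\emptyset$ until the first number $d$ appears. Thereafter replace each conjecture $g$ of the given machine by a grammar for $W_g-\{d\}$, computed from $g$ and $d$. None of these later conjectures contains the data. ∎

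### 4.1 Separations

The next three proofs diagonalize against $\varphi_j$ inside *column $j$*, the set $\{\langle j,x\rangle+1\mid x\in N\}$. The constructions are uniform in $j$, and we usually omit this index. A learner obtains $j$ from its first datum and conjectures $\emptyset$ until then. All searches are dovetailed, so $\varphi_j$ need not be total.

The first proof adapts the diagonalizations used for the vacillatory hierarchy [Cas99].

**Theorem 5** *For every $a\in N$, some collection of infinite languages belongs to $\mathbf{TxtFex}^a_2-\mathbf{C\text{-}DWMON}[\mathbf{TxtFex}^a_*]$.*

PROOF. Split column $j$ into infinite recursive sets $C_0,C_1,C_2$. We enumerate sets $A_0,A_1$ in stages, starting with the empty sequence $\sigma_0$.

In stage $s$, search for $\tau\supseteq\sigma_s$ over column $j$ such that $\varphi_j(\tau)$ differs from $\varphi_j(\gamma)$ for every $\gamma\subseteq\sigma_s$, all these values being defined. At every step of the search, list the next element of $C_i$ into $A_i$, for $i=0,1$. If $\tau$ is found, extend it to a sequence $\sigma_{s+1}$ by appending all numbers listed so far, and put $c(\sigma_{s+1})$ into both sets.

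Let $\mathcal L$ contain, for each $j$, all sets $A_i\cup D$ with $i\in\{0,1\}$, $D\subseteq C_2$ and $\mathrm{card}(D)\le a$. These sets are infinite.

On input $T[n]$, let $m_i$ be the largest $m\le n$ such that

- the part of $A_i$ enumerated in $m$ steps lies in $c(T[n])$, and
- at most $a$ members of $c(T[m])$ are missing from the part of $A_i$ enumerated in $n$ steps.

On a text for $L$, $m_i$ tends to infinity if $A_i\subseteq L$ and $A_i=^aL$. Otherwise it is bounded. So outputting a fixed grammar for an $A_i$ with maximal $m_i$ witnesses $\mathcal L\in\mathbf{TxtFex}^a_2$.

Suppose $\mathbf M=\varphi_j$ $\mathbf{TxtFex}^a_*$-identifies $\mathcal L$. If all stages end, then $\mathbf M$ outputs infinitely many grammars on a text for $A_0$. So some stage $s$ never ends. Then $A_i=c(\sigma_s)\cup C_i$, and all outputs on extensions of $\sigma_s$ over the column lie in $S=\{\mathbf M(\gamma)\mid\gamma\subseteq\sigma_s\}$.

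Fix $i$. Choose an $a$-element set $D\subseteq C_2-c(\sigma_s)$ disjoint from every $W_g$ with $g\in S$ and $W_g=^*A_i$. Some $g\in S$ has $W_g=^aA_i\cup D$. It errs on all of $D$, so $W_g=A_i$.

Thus both $A_0$ and $A_1$ are conjectured on prefixes of $\sigma_s$. Both contain $c(\sigma_s)$, and neither contains the other. Hence $\mathbf M$ is not dual-weak-monotonic on $A_0$. ∎

**Theorem 6** *For every finite $a\ge1$, some collection of infinite languages belongs to $\mathbf{TxtBc}^a-\mathbf{C\text{-}DWMON}[\mathbf{TxtBc}^a]$.*

PROOF. Split column $j$ effectively into infinite sets $C_0,C_1,\dots$. Let $\sigma_0$ be empty.

In stage $s$, put $U_s=c(\sigma_s)\cup C_s$. Search for $\tau_s\supseteq\sigma_s$ in $\mathrm{SEQ}(U_s)$ and an $a$-element set
$$Q_s\subseteq (W_{\varphi_j(\tau_s)}\cap C_s)-c(\tau_s).$$
While searching, list $C_s$ into a set $E_s$, one element per step. On success, obtain $\sigma_{s+1}$ by appending to $\tau_s$ the members of $E_s-Q_s$ and one member of $C_s-Q_s$.

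Let $O$ be the union of the sets $c(\sigma_s)$ that get defined. Put $L_j=U_s$ if stage $s$ never ends, and $L_j=O$ if all stages end. Let $\mathcal L=\{L_j\mid j\in N\}$.

A learner conjectures $O\cup E_s$, where $s$ is largest such that the data meet $C_s$. If some stage never ends, this is eventually $L_j$. Otherwise it differs from $L_j$ only within $Q_s$. Thus $\mathcal L\in\mathbf{TxtBc}^a$.

Suppose $\mathbf M=\varphi_j$ $\mathbf{TxtBc}^a$-identifies $L_j$. Every stage ends, since a conjecture for a finite variant of $U_s$ makes the search succeed. The $\tau_s$ are then prefixes of a text for $L_j$, and each $Q_s$ is disjoint from $L_j$. So $W_{\mathbf M(\tau_s)}=L_j\cup Q_s$ for almost all $s$. These conjectures contain all the data and are pairwise incomparable. Hence $\mathbf M$ is not dual-weak-monotonic on $L_j$. ∎

A weak-monotonic learner that keeps correcting itself must spend an anomaly on an omission, which later justifies the correction. In the next proof, an opponent that copies the omission has one error too many. An opponent that repairs it is defeated by removing the repaired element from the language.

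**Theorem 7** *For every finite $a\ge2$, some collection of infinite languages belongs to $\mathbf{G\text{-}WMON}[\mathbf{TxtBc}^a]-\mathbf{C\text{-}DWMON}[\mathbf{TxtBc}^a]$.*

PROOF. Split column $j$ effectively into infinite sets $C_{k,s}$ and distinct *markers* $x_{k,s},z_{k,s}$, for $k,s\in N$. The construction runs in epochs. Epoch $k$ starts from a sequence $\alpha_k$, with $\alpha_0$ empty. It sets $\beta_{k,0}=\alpha_k$ and runs rounds $(k,0),(k,1),\dots$.

**Round $(k,s)$.** Put $U_{k,s}=c(\beta_{k,s})\cup C_{k,s}$. During Steps 1 and 2, list $C_{k,s}$ into $E'_{k,s}$, one element per unit of time. Elements listed during Step 1 also enter $E_{k,s}$.

1. Find $\sigma_{k,s}\supseteq\beta_{k,s}$ in $\mathrm{SEQ}(U_{k,s})$ and an $(a-1)$-element set
$$Q_{k,s}\subseteq(W_{\varphi_j(\sigma_{k,s})}\cap C_{k,s})-c(\sigma_{k,s}).$$
2. Find $\tau_{k,s}\supseteq\sigma_{k,s}$ in $\mathrm{SEQ}(U_{k,s})$ and
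$$y_{k,s}\in(W_{\varphi_j(\tau_{k,s})}\cap C_{k,s})-(E_{k,s}\cup Q_{k,s}\cup c(\tau_{k,s})).$$
3. Let $\beta_{k,s+1}$ be an extension of $\sigma_{k,s}$ with content
$$\big((c(\tau_{k,s})\cup E_{k,s})-Q_{k,s}\big)\cup\{x_{k,s}\}.$$

Let $I_k$ be the union of the sets $c(\beta_{k,s})$ that get defined.

**End of epoch $k$.** In parallel with the rounds, search for a completed round $(k,s)$ with $x_{k,s}\in W_{\varphi_j(\sigma_{k,s})}$. If one is found, stop the epoch and put $s_k=s$. Let $\alpha_{k+1}$ be an extension of $\sigma_{k,s}$ with content
$$\Big(I_k\cup\bigcup_{r<s}E'_{k,r}\cup\{z_{k,s}\}\Big)-\{x_{k,s}\}.$$

Let $O$ be the union of the sets $c(\alpha_k)$ that get defined. There are three outcomes.

(A) Some round $(k,s)$ runs forever. Put $L_j=U_{k,s}$.

(B) Some epoch $k$ completes infinitely many rounds. Put $L_j=I_k$.

(C) All epochs end. Put $L_j=O$.

Let $\mathcal L=\{N\}\cup\{L_j\mid j\in N\}$. All its members are infinite.

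Call a round *critical* if it belongs to the last epoch in outcome (B), or is some $(k,s_k)$ in outcome (C). For a critical round the construction gives
$$L_j\cap C_{k,s}=c(\beta_{k,s+1})\cap C_{k,s}.$$
Consequently,
$$L_j\cap(Q_{k,s}\cup\{y_{k,s}\})=\emptyset,\qquad (c(\tau_{k,s})\cup E_{k,s})-Q_{k,s}\subseteq L_j.\tag{1}$$

*The learner.* Define the uniformly r.e. sets
$$P_{k,s}=(O\cup I_k\cup E_{k,s})-\{x_{k,s},z_{k,s}\},$$
and define $P'_{k,s}$ in the same way with $E'_{k,s}$ in place of $E_{k,s}$.

Once it sees $0$, the learner conjectures $N$ forever. Otherwise it keeps a position, initially $(0,0)$, and makes at most one move per input item. From $(k,s)$ it moves to $(k+1,0)$ if it has seen $z_{k,s}$. Failing that, it moves to $(k,s+1)$ if it has seen $x_{k,s}$.

At position $(k,s)$, on an input of length $n$, it conjectures $P'_{k,s}$ if $n$ steps of the construction define $Q_{k,s}$ and the data contain $Q_{k,s}$. Otherwise it conjectures $P_{k,s}$.

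Leaving a position requires a datum outside both of its conjectures. Within a position, the only change is from $P_{k,s}$ to its superset $P'_{k,s}$. So the learner is globally weak-monotonic. It clearly identifies $N$.

On a text for $L_j$, it passes through $(k,0),\dots,(k,s_k),(k+1,0)$ for each epoch $k$ that ends. In an epoch that does not end, it passes through all completed rounds. We check its conjectures.

- In outcome (A) it stops at the unfinished round $(k,s)$. If Step 1 never ends, it conjectures $P_{k,s}=L_j$. If Step 2 never ends, it eventually conjectures $P'_{k,s}=L_j$.
- At a critical round it conjectures $P_{k,s}$, because $Q_{k,s}$ is nonempty and disjoint from $L_j$. This set omits one marker of $L_j$ and is otherwise wrong only within $Q_{k,s}$. It has at most $a$ errors.
- In outcome (C), at $(k,r)$ with $r<s_k$, both conjectures lie between $L_j-\{x_{k,r}\}$ and $L_j\cup\{x_{k,s_k}\}$. They have at most $2\le a$ errors.

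In each outcome this covers almost all conjectures. Hence $\mathcal L\in\mathbf{G\text{-}WMON}[\mathbf{TxtBc}^a]$.

*The diagonalization.* Suppose $\mathbf M=\varphi_j$ witnesses $\mathcal L\in\mathbf{C\text{-}DWMON}[\mathbf{TxtBc}^a]$. Since $N\in\mathcal L$, it is globally dual-weak-monotonic. Outcome (A) is impossible, since a conjecture for a finite variant of $U_{k,s}$ makes either search succeed. So there are infinitely many critical rounds, and their sequences $\sigma_{k,s}$ are distinct prefixes of one text for $L_j$.

Fix a critical round and drop its subscripts. The set $W_{\mathbf M(\sigma)}$ has the following distinct errors.

- It contains the $a-1$ members of $Q$, none of which is in $L_j$.
- It is wrong at $x$. In outcome (B), $x\in L_j-W_{\mathbf M(\sigma)}$. In outcome (C), $x\in W_{\mathbf M(\sigma)}-L_j$.
- If it contains $c(\tau)$, then dual-weak-monotonicity makes it contain $y\notin L_j$. Otherwise it omits a member of $c(\tau)-Q$, which lies in $L_j$ by (1).

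Thus infinitely many conjectures have at least $a+1$ errors, a contradiction. ∎

The last separation combines the familiar class of finite extensions of the halting set (see [OSW86]) with the error-halving device of Case and Lynes [CL82].

**Theorem 8** *For every $a\in N$, $\mathbf{G\text{-}EXT\text{-}CONSV}[\mathbf{TxtBc}^a]\not\subseteq\mathbf{C\text{-}CONSV}[\mathbf{TxtBc}^a]$.*

PROOF. Let $K$ be the halting set and $V_D=\{\langle x,y\rangle\mid x\in K\cup D,\ y\in N\}$. Let $\mathcal L$ consist of the sets $V_D-X$ with $D$ finite, $X\subseteq V_D$ and $\mathrm{card}(X)\le2a$.

On input $\sigma$, let $D$ be the set of first components of the data. Conjecture $V_D$ without the $a$ least members of $V_D-c(\sigma)$. This set is r.e. uniformly in $\sigma$: list an unseen member of $V_D$ once $a$ smaller unseen members have been found.

Data inside the conjecture change neither $V_D$ nor the deleted elements, so the learner is extensionally conservative. On a text for $V_D-X$, it eventually makes exactly $|a-\mathrm{card}(X)|\le a$ errors.

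Suppose $\mathbf M$ is conservative on $\mathcal L$ and $\mathbf{TxtBc}^a$-identifies it. Take $\sigma$ locking for $V_\emptyset$ and a $2a$-element set $X\subseteq V_\emptyset-c(\sigma)$. Some $\tau\supseteq\sigma$ in $\mathrm{SEQ}(V_\emptyset-X)$ has a conjecture within $a$ errors of both $V_\emptyset$ and $V_\emptyset-X$. Each member of $X$ is an error for one of these two languages, so there are no other errors. In particular $V_\emptyset-X\subseteq W_{\mathbf M(\tau)}$.

If $x\in K$, conservativeness forbids a mind change after $\tau$ on data from $V_{\{x\}}-X$. If $x\notin K$, identification requires one. This makes the complement of $K$ r.e., a contradiction. ∎

### 4.2 Simulations with Finitely Many Final Grammars

The procedure Proc of [JS98] stops enumerating a conjecture when data from that conjecture can provoke a mind change. With anomalies, this may stop a successful conjecture, because its incorrect members can provoke the change. We therefore also search for a finite set of elements to delete.

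**Theorem 9** *Let $a\in N$ and $b\in\{1,2,\dots\}\cup\{*\}$.*

*(a) $\mathbf{C\text{-}WMON}[\mathbf{TxtFex}^a_b]\subseteq\mathbf{G\text{-}CONSV}[\mathbf{TxtFex}^a_b]$.*

*(b) Every collection of infinite languages in $\mathbf{TxtEx}^a$ belongs to $\mathbf{G\text{-}CONSV}[\mathbf{TxtEx}^a]$.*

*(c) $\mathbf{TxtEx}^a=\mathbf{G\text{-}DWMON}[\mathbf{TxtEx}^a]$.*

PROOF. Let $\mathbf M$ be the given machine. A *frame* is a triple $f=(\sigma,S,X)$, with $S$ and $X$ finite and $S\ne\emptyset$, such that for all $g,h\in S$ there are $\gamma\subseteq\gamma'\subseteq\sigma$ with $\mathbf M(\gamma)=g$ and $\mathbf M(\gamma')=h$. For parts (b) and (c), put $b=1$ and admit only frames with $\mathrm{card}(S)=1$. Fix an effective list of the frames.

A set $E$ *refutes $f$ by time $t$* if $E\cap X\ne\emptyset$, or if $\mathbf M(\sigma\eta)\notin S$ for some $\eta\in\mathrm{SEQ}(E)$ with $|\eta|\le t$. The frame is *alive at $t$* if none of the sets $W_{g,t}-X$, $g\in S$, refutes it by time $t$.

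A *code* is a triple $p=(f,g,m)$ with $g\in S$ and $m\in\{0,1\}$. It is *alive at $t$* if $f$ is alive at $t$ and, in case $m=0$, also $c(\sigma)\not\subseteq W_{g,t}$. Being alive is decidable, and once lost it is never regained. Put
$$U_{p,n}=\bigcup\{W_{g,t}-X\mid t\le n,\ p\text{ alive at }t\},\qquad U_p=\bigcup_nU_{p,n}.$$

The simulator $\mathbf M'$ starts in a state in which it outputs a fixed grammar for $\emptyset$. Its other states are codes. In state $p$ it outputs a grammar for $U_p$ computed from $p$. On input $T[n]$, with $D=c(T[n])$, it updates its state as follows.

1. Among the first $n$ frames, find the first $f_n=(\sigma,S,X)$ that has $c(\sigma)\subseteq D$, is alive at $n$, and is not refuted by $D$ by time $n$. If there is none, keep the state.
2. If some $g\in S$ has $c(\sigma)\subseteq W_{g,n}$, the *proposal* is $(f_n,g,1)$ for the least such $g$. Otherwise it is $(f_n,\mathbf M(\sigma T[n]),0)$, which is a code because $f_n$ is not refuted.
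3. Adopt the proposal if the current state is *released*. The initial state is released if $D\ne\emptyset$. A state $p=(f,g,m)$ is released if $D\not\subseteq U_{p,n}$ and at least one of the following holds: $p$ is not alive at $n$; $D$ refutes $f$ by time $n$; $m=0$.

*Conservativeness.* Suppose $p=((\sigma,S,X),g,m)$ is released although $D\subseteq U_p$. Then $D\subseteq W_{g,t}-X$ for some $t>n$ at which $p$ is alive. Since $c(\sigma)\subseteq D$, this contradicts each of the three alternatives in Step 3. So $\mathbf M'$ is globally conservative.

*Identification.* Let $T$ be a text for a member $L$ of the given collection. Call $f=(\sigma,S,X)$ *sound* if $c(\sigma)\subseteq L$, $f$ is always alive, and no finite subset of $L$ ever refutes it.

A sound frame exists. Choose a locking sequence $\sigma_0$ for which $S=\{\mathbf M(\sigma_0\eta)\mid\eta\in\mathrm{SEQ}(L)\}$ is finite and of least cardinality. Every member of $S$ can then be reached from every extension of $\sigma_0$ in $\mathrm{SEQ}(L)$. So some such extension $\sigma$ exhibits all ordered pairs from $S$. For the same reason, $S$ is a singleton if $b=1$. The set $X=\bigcup_{g\in S}(W_g-L)$ is finite, and $(\sigma,S,X)$ is sound.

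We also have the following fact:
$$\text{if }f=(\sigma,S,X)\text{ is sound, }g\in S\text{ and }c(\sigma)\subseteq W_g,\text{ then }U_{(f,g,1)}=^aL.\tag{2}$$
Indeed, the outputs of $\mathbf M$ on the text $\sigma T$ lie in $S$ from $\sigma$ on. So some $h\in S$ has $W_h=^aL$. In parts (b) and (c), $g=h$. In part (a), weak-monotonicity applied within $\sigma$ gives first $W_g\subseteq W_h$ and then $W_h\subseteq W_g$. Finally, $U_{(f,g,1)}=W_g-X$ and $X\cap L=\emptyset$.

The frames $f_n$ converge to the first sound frame. We distinguish two cases.

*Case 1: proposals are adopted infinitely often.* Let $f=(\sigma,S,X)$ be the limit frame. If $c(\sigma)\subseteq W_g$ for some $g\in S$, the proposals converge to a code covered by (2). Otherwise almost all proposals are $(f,\mathbf M(\sigma T[n]),0)$. These codes are always alive and enumerate $W_{\mathbf M(\sigma T[n])}-X$. Since $\mathbf M$ succeeds on $\sigma T$, the simulator succeeds on $T$ with the same bounds $a$ and $b$.

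*Case 2: from some time on, the state is never released.* If it is the initial state, then $L=\emptyset$. Otherwise let it be $p=(f,g,m)$ with $f=(\sigma,S,X)$. An adopted code with $m=0$ has $c(\sigma)\not\subseteq U_p$ and is always released. So $m=1$ and $c(\sigma)\subseteq W_g$.

*Case 2a: $p$ is always alive.* A refutation of $f$ by a finite subset of $L$ would kill $f$ if $L\subseteq U_p$, and would release $p$ otherwise. So $f$ is sound, and (2) applies.

*Case 2b: $p$ ceases to be alive.* Then $U_p$ is finite. Since $p$ is not released, $L\subseteq U_p\subseteq W_g$. In part (a), $g$ is an output of $\mathbf M$ on a member of $\mathrm{SEQ}(L)$, so Lemma 2 gives $U_p=^aL$. In part (b), this case cannot occur.

This proves (a) and (b).

For (c) we fall back on the data, as in [JS98]. Let $\mathbf M''$ maintain the same states. If its state $p$ is not alive at $n$ and $D\subseteq U_{p,n}$, it outputs a canonical grammar for $D$. Otherwise it copies $\mathbf M'$. In Case 2b it converges to a grammar for $L$. In all other cases it eventually agrees with $\mathbf M'$.

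Every conjecture of $\mathbf M''$ is contained in the corresponding conjecture of $\mathbf M'$. So if $\gamma\subseteq\tau$ and $c(\tau)\subseteq W_{\mathbf M''(\gamma)}$, the state does not change between $\gamma$ and $\tau$. If $\mathbf M''$ copied $\mathbf M'$ at $\gamma$, then $W_{\mathbf M''(\tau)}\subseteq W_{\mathbf M''(\gamma)}$ follows. Otherwise $c(\tau)=c(\gamma)$, and the two outputs are equal. Thus $\mathbf M''$ is globally dual-weak-monotonic. ∎

### 4.3 Behaviourally Correct Simulations

A behaviourally correct machine may change its grammar at every step, so mind changes no longer expose bad conjectures. Two lemmas replace that test. The first builds a set that bounds what may be enumerated.

Say that $\mathbf M$ is *confined on $L$* if, for some $\sigma\in\mathrm{SEQ}(L)$, the set $\bigcup_{\eta\in\mathrm{SEQ}(L)}W_{\mathbf M(\sigma\eta)}$ has only finitely many members outside $L$.

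**Lemma 10** *Let $\mathbf M$ be a machine and $a\in N$. There are uniformly r.e. sets $H(D)\supseteq D$ with the following properties, for every $L$ that $\mathbf M$ $\mathbf{TxtBc}^a$-identifies.*

*(a) If $L$ is finite, then $H(L)$ is finite.*

*(b) If $L$ is infinite and $\mathbf M$ is confined on $L$, there are a finite $D_0\subseteq L$ and a set $V\supseteq L$ with $\mathrm{card}(V-L)\le2a$ such that*
$$D_0\subseteq D\subseteq V\ \Longrightarrow\ L\subseteq H(D)\subseteq V.$$

PROOF. Effectively list pairs $(\sigma_i,U_i)$, each consisting of a sequence and an r.e. set, so that every pair occurs infinitely often and $c(\sigma_i)\subseteq[0,i]$. Call $i$ *valid* if, for all $\eta\in\mathrm{SEQ}(U_i)$,
$$W_{\mathbf M(\sigma_i\eta)}\subseteq U_i\cup[0,i]\quad\text{and}\quad\mathrm{card}(U_i-W_{\mathbf M(\sigma_i\eta)})\le a.$$
The second clause says that every $(a+1)$-element subset of $U_i$ meets $W_{\mathbf M(\sigma_i\eta)}$. Validity is therefore $\Pi^0_2$. Choose uniformly r.e. sets $Z_i$ such that $Z_i=N$ if $i$ is valid, and $Z_i$ is finite otherwise.

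Let $H(D)$ consist of $D$ and all $y$ for which some $i$ satisfies the following conditions.

(H1) $i<y$, $i\le\mathrm{card}(D)$ and $y+\mathrm{card}(D)\in Z_i$.

(H2) $c(\sigma_i)\subseteq D\subseteq U_i$.

(H3) For every $j\le i$ with $c(\sigma_j)\subseteq D$, some $\eta\in\mathrm{SEQ}(D)$ has $y\in W_{\mathbf M(\sigma_j\eta)}$.

These conditions are r.e. When they hold, we say that $i$ *contributes* $y$. From (H1) and (H3) we obtain:

(†) If $i$ is valid and satisfies (H2), then every $y$ contributed by any $k\ge i$ lies in $U_i-[0,i]$.

Say that $i$ *suits* $L$ if it is valid and $c(\sigma_i)\subseteq L\subseteq U_i$. In that case $\mathrm{card}(U_i-L)\le2a$, because some $\eta\in\mathrm{SEQ}(L)$ has $W_{\mathbf M(\sigma_i\eta)}=^aL$.

(a) Only indices $i\le\mathrm{card}(L)$ contribute to $H(L)$. An invalid index contributes finitely many elements, by (H1). A valid contributing index suits $L$, and by (†) contributes only members of the finite set $U_i$.

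(b) Extend a sequence witnessing confinement to a locking sequence. Any sufficiently large index of the pair formed by this sequence and $L$ suits $L$. Let $i$ be the least index that suits $L$, and put $V=L\cup(U_i-[0,i])$.

For each $j\le i$ with $c(\sigma_j)\subseteq L$, choose $\eta_j\in\mathrm{SEQ}(L)$ with $W_{\mathbf M(\sigma_j\eta_j)}=^aL$. Take a finite $D_0\subseteq L$ such that

- it contains $L\cap[0,i]$, each $c(\eta_j)$, and each $L-W_{\mathbf M(\sigma_j\eta_j)}$;
- it meets $L-U_j$ whenever $j<i$ and that set is nonempty;
- its cardinality exceeds $i$ and every member of $Z_j$, for each invalid $j<i$.

Let $D_0\subseteq D\subseteq V$. For $j\le i$, we have $c(\sigma_j)\subseteq D$ exactly when $c(\sigma_j)\subseteq L$. No $j<i$ contributes: an invalid one fails (H1), and a valid one fails (H2) because it does not suit $L$. So (†) gives $H(D)\subseteq V$. Finally, $i$ contributes every $y\in L-D$, with the $\eta_j$ witnessing (H3). ∎

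The second lemma coordinates the enumerations of different conjectures. Its input consists of

- a number $a\in\{0,1\}$,
- uniformly r.e. sets $A(\sigma)$, and
- an r.e. relation "$F$ is *permitted* for $\sigma$".

Let $B(\sigma)=c(\sigma)$ if $a=0$. If $a=1$, let $B(\sigma)$ be $c(\sigma)$ with its least element, if any, removed. For a set $Y$, define the *region*
$$R(\sigma,Y)=\{\sigma\}\cup\{\tau\supseteq\sigma\mid c(\tau)\subseteq Y\}.$$
Say that $Y$ *encloses* $\sigma$ if every finite subset of $Y$ is permitted for $\sigma$, and $A(\tau)\cup B(\tau)\subseteq Y$ for all $\tau\in R(\sigma,Y)$.

**Lemma 11** *There are uniformly r.e. sets $G(\sigma)\supseteq B(\sigma)$ with the following properties. Call $\sigma$ a* root *if no proper prefix $\rho$ of $\sigma$ has $c(\sigma)\subseteq G(\rho)$.*

*(a) If $\sigma\subseteq\tau$ and $c(\tau)\subseteq G(\sigma)$, then $G(\tau)=G(\sigma)$.*

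*(b) If $\sigma$ is a root, then $G(\sigma)$ is either $B(\sigma)$ or the union of an ascending chain of finite sets permitted for $\sigma$.*

*(c) If $c(\sigma)\not\subseteq G(\sigma)$, then $G(\sigma)\subseteq A(\sigma)\cup B(\sigma)$.*

*(d) Let $T$ be a text for an infinite language $L$ that is contained in no $G(T[n])$. Suppose $Y_n$ encloses $T[n]$ for almost all $n$. Then there is a function $r$ tending to infinity such that, for almost all $n$,*
$$A(T[r(n)])\subseteq G(T[n])\subseteq Y_{r(n)}.$$

PROOF. Start with $G_0(\sigma)=B(\sigma)$, and let $A_s(\sigma)$ be the part of $A(\sigma)$ enumerated in $s$ steps. Each sequence $\sigma$ has at most one pending *request* $(\sigma,F)$, whose region is $R(\sigma,F)$.

A request *covers* $\sigma$ if it is issued by a proper prefix of $\sigma$ and its set contains $c(\sigma)$. The sequence $\sigma$ is *free* at stage $s$ if no pending request covers it and no proper prefix $\rho$ has $c(\sigma)\subseteq G_s(\rho)$.

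Each stage visits one sequence, and each sequence is visited infinitely often.

**Stage $s$, visiting $\sigma$.** If $\sigma$ is not free, do nothing. Otherwise perform whichever of the following applies.

1. If $\sigma$ has no pending request, let $F$ be the least set containing $A_s(\sigma)$ such that $G_s(\tau)\subseteq F$ for all $\tau\in R(\sigma,F)$. Issue $(\sigma,F)$, and cancel the pending requests of all sequences that it covers.
2. If $(\sigma,F)$ is pending and $s$ steps of enumeration show that $F$ is permitted for $\sigma$, *grant* the request. That is, remove it and put $G_{s+1}(\tau)=F$ for all $\tau\in R(\sigma,F)$.

All other values are unchanged. Let $G(\sigma)=\bigcup_sG_s(\sigma)$.

*Invariants.* Two regions meet exactly when their initial sequences are comparable and the longer one lies in both. Freeness and cancellation therefore keep the regions of pending requests pairwise disjoint. So values on a region do not change while its request is pending, and a grant only enlarges them.

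A sequence also remains free while its request is pending. A new covering request would cancel that request. A grant that put the sequence's content into the set of a proper prefix would have a region containing the sequence, contrary to disjointness.

*Effectiveness.* $G_s(\tau)$ is the union of $B(\tau)$ and the sets of the finitely many granted requests whose regions contain $\tau$. To compute $F$ in Step 1, start with $A_s(\sigma)\cup B(\sigma)$. Repeatedly add the set of any granted request whose region meets the current $R(\sigma,F)$. This terminates with a finite set. The sets $B(\tau)$ with $\tau\ne\sigma$ need no attention, since $B(\tau)\subseteq c(\tau)$.

(a) We show that each $G_s$ has this property. It then passes to the limit because $c(\tau)$ is finite. It holds for $G_0=B$.

Consider a grant of $(\sigma,F)$, and let $\rho$ be a proper prefix of $\tau$ with $c(\tau)\subseteq G_{s+1}(\rho)$. If $\rho$ is in the region, then so is $\tau$, and both receive $F$. If neither is in the region, nothing changes. If only $\tau$ is in the region, then $\rho$ is a proper prefix of $\sigma$ with $c(\sigma)\subseteq G_s(\rho)$. This contradicts the freeness of $\sigma$.

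(b) No request covering a root is granted. So the set of a root changes only through its own requests.

(c) Any granted request whose region contains $\sigma$ must be of the form $(\sigma,F)$ with $c(\sigma)\not\subseteq F$. Its region is $\{\sigma\}$, so $F=A_s(\sigma)\cup G_s(\sigma)$, where $s$ is the stage of issue. The claim follows by induction.

(d) We first prove two claims.

*Claim 1. If $Y$ encloses a root $\sigma$, then for every $\tau\in R(\sigma,Y)$, all sets $G_s(\tau)$ and all sets requested by $\tau$ are contained in $Y$.*

Use induction on stages. For $\tau\in R(\sigma,Y)$ we have $R(\tau,Y)\subseteq R(\sigma,Y)$. Thus $Y$ satisfies the closure conditions of Step 1 for $\tau$, and contains any set that $\tau$ requests. A grant affecting $\tau$ comes from a prefix of $\tau$. It cannot come from a proper prefix of $\sigma$, because it would cover $\sigma$. So it comes from a member of $R(\sigma,Y)$, and its set lies in $Y$.

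*Claim 2. Only finitely many requests ever cover a given root $\sigma$.*

Use induction on $|\sigma|$, and let $\rho$ be a proper prefix of $\sigma$. If $\rho$ is not a root, it is eventually never free, so it issues finitely many requests. If $\rho$ is a root, only finitely many of its requests are cancelled, by induction. None of its requests covering $\sigma$ is granted, and at most one stays pending forever. This proves the claim.

Now let $r(n)$ be the least $m\le n$ such that $m=n$ or $c(T[n])\subseteq G(T[m])$. By (a), $T[r(n)]$ is a root and $G(T[n])=G(T[r(n)])$. Since no $G(T[m])$ contains $L$, $r$ tends to infinity. Claim 1 gives the required upper bound.

If a request stays pending forever, its issuer stays free. So the issuer is a root and the request is not permitted. By Claim 1, only finitely many prefixes of $T$ have such a request. As $L$ is infinite, none of these requests covers $T[m]$ for large $m$.

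By Claim 2, every sufficiently long root $T[m]$ is therefore free from some stage on, and suffers no further cancellation. Its requests lie in $Y_m$, so from then on each is granted. Hence $A(T[m])\subseteq G(T[m])$, which gives the lower bound. ∎

We will twice use the following consequence of part (a):

(‡) If $T$ is a text for $L$ and $n$ is least with $L\subseteq G(T[n])$, then $T[n]$ is a root, and $G(T[m])=G(T[n])$ for all $m\ge n$.

**Theorem 12** *$\mathbf{TxtBc}^0=\mathbf{G\text{-}DWMON}[\mathbf{TxtBc}^0]$. Moreover, every collection of infinite languages in $\mathbf{TxtBc}^0$ belongs to $\mathbf{G\text{-}EXT\text{-}CONSV}[\mathbf{TxtBc}^0]$.*

PROOF. Let $\mathbf M$ $\mathbf{TxtBc}^0$-identify $\mathcal L$. By Lemma 1 it is confined on each member of $\mathcal L$. Take $H$ from Lemma 10 with $a=0$, so that $V=L$ in part (b) of that lemma.

Apply Lemma 11 with $a=0$ and $A(\sigma)=H(c(\sigma))$. Let $F$ be permitted for $\sigma$ if $F\subseteq H(E)$ for all $E$ with $c(\sigma)\subseteq E\subseteq F\cup c(\sigma)$. By Lemma 11(b),
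$$\text{if }\sigma\text{ is a root and }c(\sigma)\subseteq E\subseteq G(\sigma),\text{ then }G(\sigma)\subseteq H(E).\tag{3}$$
Let $T$ be a text for $L\in\mathcal L$.

*Case 1: $L$ is infinite.* Then $L$ encloses $T[n]$ as soon as $D_0\subseteq c(T[n])$, and $A(T[n])=L$ for these $n$. So some $G(T[n])$ contains $L$, since otherwise Lemma 11(d) gives a contradiction. Take the least such $n$, and apply (‡) and (3) with $E=c(T[n])\cup D_0$. We obtain $G(T[m])=L$ for all $m\ge n$. Together with Lemma 11(a), this proves the second assertion.

*Case 2: $L$ is finite.* Some $G(T[n])$ contains $L$, because $c(\sigma)\subseteq G(\sigma)$ for all $\sigma$. By (‡) and (3) with $E=L$, the sets $G(T[n])$ eventually equal a fixed subset of the finite set $H(L)$.

Now define $\mathbf M'$ by
$$W_{\mathbf M'(\sigma)}=\begin{cases}G(\sigma),&\text{if }\mathrm{card}(G(\sigma))>|\sigma|;\\ c(\sigma),&\text{otherwise.}\end{cases}$$
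These sets are uniformly r.e. because $c(\sigma)\subseteq G(\sigma)$. By the two cases, $\mathbf M'$ $\mathbf{TxtBc}^0$-identifies $\mathcal L$.

Suppose $\sigma\subseteq\tau$ and $c(\tau)\subseteq W_{\mathbf M'(\sigma)}$. Then $G(\tau)=G(\sigma)$. If the first clause applies to $\sigma$, then $W_{\mathbf M'(\tau)}\subseteq G(\sigma)=W_{\mathbf M'(\sigma)}$. Otherwise the second clause applies to both sequences, and $c(\tau)=c(\sigma)$. So $\mathbf M'$ is globally dual-weak-monotonic. ∎

Finally, we show that the bound $a\ge2$ in Theorem 7 is optimal. The reason is that a conjecture with one error cannot both omit a member and include a nonmember. The case $a=0$ below is the theorem of Doskoč and Kötzing [DK21, DK22]. We include it because it needs no extra argument.

**Theorem 13** *For $a\in\{0,1\}$, $\mathbf{C\text{-}WMON}[\mathbf{TxtBc}^a]\subseteq\mathbf{G\text{-}EXT\text{-}CONSV}[\mathbf{TxtBc}^a]$.*

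PROOF. Let $\mathbf M$ witness $\mathcal L\in\mathbf{C\text{-}WMON}[\mathbf{TxtBc}^a]$. Write $M_\sigma$ for $W_{\mathbf M(\sigma)}$.

If $a=1$, we may assume that $B(\sigma)\subseteq M_\sigma$ for all $\sigma$. To arrange this, whenever $c(\sigma)\not\subseteq M_\sigma$, replace $M_\sigma$ by $(M_\sigma\cup c(\sigma))-\{\min c(\sigma)\}$. The resulting family is uniformly r.e.: withhold $\min c(\sigma)$ until all of $c(\sigma)$ has appeared in $M_\sigma$. A replacement repairs at least one error and then creates one. Conjectures containing their data are unchanged, and the others still omit a datum. So weak-monotonicity is preserved.

The machine is confined on each $L\in\mathcal L$. To see this, take a locking sequence. If all conjectures on its extensions in $\mathrm{SEQ}(L)$ lie in $L$, we are done. Otherwise one of them is $L\cup\{w\}$ for some $w\notin L$. All further conjectures on data from $L$ contain this set and have at most one error, so they equal it.

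Take $H$ from Lemma 10. Let $A(\tau)$ consist of all $y$ such that

(A1) $\mathrm{card}(H(c(\tau)))>|\tau|$;

(A2) $y\in H(c(\tau))\cap M_\tau$;

(A3) $y\in c(\tau)$, or $y\in M_{\tau[m]}$ for all $m$ with $y\le m\le|\tau|$.

Let $F$ be permitted for $\sigma$ if $F\subseteq M_\rho$ for some $\rho\in\mathrm{SEQ}(c(\sigma))$ with $|\rho|\le|\sigma|$. Take $G$ from Lemma 11. A machine conjecturing $G(\sigma)$ on input $\sigma$ is globally extensionally conservative. We show that it succeeds on each text $T$ for each $L\in\mathcal L$.

*Case 1: some $G(T[n])$ contains $L$.* By (‡), the conjectures settle on $G(\sigma)\supseteq L$ for a root $\sigma$. If $G(\sigma)=B(\sigma)$, it equals $L$. Otherwise it is the union of a chain of permitted sets. Only finitely many $\rho$ can witness permission for $\sigma$, so $G(\sigma)\subseteq M_\rho$ for a single $\rho\in\mathrm{SEQ}(L)$. Lemma 2 gives $G(\sigma)=^aL$.

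*Case 2: no $G(T[n])$ contains $L$, and $L$ is finite.* For large $n$ we have $c(T[n])=L$. We also have $A(T[n])=\emptyset$, by (A1) and Lemma 10(a). Lemma 11(c) gives $G(T[n])=B(T[n])=^aL$.

*Case 3: no $G(T[n])$ contains $L$, and $L$ is infinite.* Take $D_0$ and $V$ from Lemma 10(b). Choose $n_0$ such that $M_{T[m]}=^aL$ for all $m\ge n_0$. By weak-monotonicity, we may also arrange that either all of these conjectures contain $L$ or none does.

Let $\sigma=T[n]$, where $n$ exceeds $n_0$ and every member of $V-L$, and where $c(\sigma)\supseteq D_0\cup(L\cap[0,n_0])$.

We first show that
$$L\cap M_\sigma\subseteq A(\sigma).\tag{4}$$
Let $y\in L\cap M_\sigma$. Conditions (A1) and (A2) hold because $L\subseteq H(c(\sigma))$. If (A3) fails, then $y\notin c(\sigma)$, so $y>n_0$. Also $y\notin M_{T[m]}$ for some $m$ with $y\le m\le n$. Hence $M_{T[m]}=L-\{y\}\supseteq c(\sigma)$. Weak-monotonicity and $y\in M_\sigma$ now give $L\subseteq M_\sigma$. This contradicts the choice of $n_0$, and proves (4).

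Next put $Y=L\cup(V\cap M_\sigma)$. We show that
$$A(\tau)\cup B(\tau)\subseteq Y\quad\text{for all }\tau\supseteq\sigma\text{ in }\mathrm{SEQ}(Y).\tag{5}$$
Clearly $B(\tau)\subseteq Y$. Since $D_0\subseteq c(\tau)\subseteq V$, we have $A(\tau)\subseteq V$. Any $y\in A(\tau)-L$ is therefore smaller than $n$. By (A3) it lies in $c(\tau)$ or in $M_{\tau[n]}=M_\sigma$. This proves (5).

For large $n$, we now find a subset of $L\cup M_\sigma$ that encloses $\sigma$.

- Suppose some $\rho\in\mathrm{SEQ}(L)$ has $L\subseteq M_\rho$. Take $n$ so large that $c(\rho)\subseteq c(\sigma)$ and $|\rho|\le n$. If $Y=L$, then $Y\subseteq M_\rho$. Otherwise the single error of $M_\sigma$ is a nonmember of $L$, and $Y=M_\sigma$. In either case all finite subsets of $Y$ are permitted for $\sigma$. By (5), $Y$ encloses $\sigma$.
- Suppose there is no such $\rho$. Then $a=1$, $M_\sigma=L-\{x\}$ for some $x\in L$, and $Y=L$. For $\tau\in R(\sigma,M_\sigma)$, weak-monotonicity gives $M_\sigma\subseteq M_\tau$, so $x\notin M_\tau$. By (5), (A2) and the initial normalization,
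$$A(\tau)\cup B(\tau)\subseteq L\cap M_\tau=M_\sigma.$$
All finite subsets of $M_\sigma$ are permitted for $\sigma$. So $M_\sigma$ encloses $\sigma$.

Lemma 11(d) and (4) now give, for almost all $n$,
$$L\cap M_{T[r(n)]}\subseteq G(T[n])\subseteq L\cup M_{T[r(n)]}.$$
Thus every error of $G(T[n])$ is an error of $M_{T[r(n)]}$. Since $r$ tends to infinity, $G(T[n])=^aL$ for almost all $n$. ∎

PROOF OF THEOREM 3. Proposition 4 covers $a=*$. Let $a$ be finite.

The positive assertions of (a) are Theorems 9(b), 9(c) and 12. The negative assertion follows from Theorems 5 and 6. Part (b) follows from Theorems 9(a), 13 and 7. Part (c) follows from Theorems 9(a) and 8. The reverse inclusions are immediate from Definition 2. ∎

## 5 Acknowledgements

Stopping an enumeration when a mind change is detected, and then falling back on the data, are ideas of Jain and Sharma [JS98]. Condition (H3) is modelled on the constructions that make behaviourally correct learners independent of the order of the data [CJKS06, DK20]. Lemma 11 serves the same purpose as the anomaly-free normal forms of [DK21, DK22], but also handles conjectures that must omit some of their data.

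Besides the attributed entries of Figure 1, no novelty is claimed for three statements. Proposition 4 is elementary. The case $a=0$ of Theorem 9(a) is a close relative of the collapse in [CCJS08]. The second assertion of Theorem 12 can also be obtained from the set-driven normal forms in [DK20, DK21, DK22].

## References

[Ang80] D. Angluin. Inductive inference of formal languages from positive data. *Information and Control*, 45:117–135, 1980.

[BB75] L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.

[Cas99] J. Case. The power of vacillation in language learning. *SIAM Journal on Computing*, 28:1941–1969, 1999.

[CCJS08] L. Carlucci, J. Case, S. Jain, and F. Stephan. Non-U-shaped vacillatory and team learning. *Journal of Computer and System Sciences*, 74:409–430, 2008.

[CJKS06] L. Carlucci, S. Jain, E. Kinber, and F. Stephan. Variations on U-shaped learning. *Information and Computation*, 204:1264–1294, 2006.

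[CL82] J. Case and C. Lynes. Machine inductive inference and language identification. In *Automata, Languages and Programming (ICALP)*, pages 107–115. Springer-Verlag, 1982.

[DK20] V. Doskoč and T. Kötzing. Cautious limit learning. In *Algorithmic Learning Theory (ALT)*, 2020.

[DK21] V. Doskoč and T. Kötzing. Normal forms for semantically witness-based learners in inductive inference. In *Computability in Europe (CiE)*, 2021. See also arXiv:2010.09461.

[DK22] V. Doskoč and T. Kötzing. Maps of restrictions for behaviourally correct learning. In *Computability in Europe (CiE)*, 2022.

[Gol67] E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[Jan91] K. Jantke. Monotonic and non-monotonic inductive inference. *New Generation Computing*, 8:349–360, 1991.

[JS98] S. Jain and A. Sharma. Generalization and specialization strategies for learning r.e. languages. *Annals of Mathematics and Artificial Intelligence*, 23:1–26, 1998. Theorem numbers refer to the version dated August 14, 2009.

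[Kap92] S. Kapur. Monotonic language learning. In *Algorithmic Learning Theory (ALT)*, pages 147–158. Springer-Verlag, 1992.

[KP16] T. Kötzing and R. Palenta. A map of update constraints in inductive inference. *Theoretical Computer Science*, 650:4–24, 2016.

[KS95] E. Kinber and F. Stephan. Language learning from texts: Mind changes, limited memory and monotonicity. *Information and Computation*, 123:224–241, 1995.

[LGZ05] S. Lange, G. Grieser, and T. Zeugmann. Inductive inference of approximations for recursive concepts. *Theoretical Computer Science*, 348:15–40, 2005.

[Moh25] N. Mohrin. Behaviorally correct learning from informants. arXiv:2503.17572, 2025.

[OSW86] D. Osherson, M. Stob, and S. Weinstein. *Systems that Learn*. MIT Press, 1986.

[OW82] D. Osherson and S. Weinstein. Criteria of language learning. *Information and Control*, 52:123–138, 1982.
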